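# Semi-Bandits with Knapsacks after a Sell-Out

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for combinatorial semi-bandits with knapsacks assume that all activity stops once one resource runs out. We show that they do not extend to a seller who keeps selling the remaining products. Suppose there are $n$ atoms, $T$ rounds and a constant number of products, with $B$ units of each and demand for at most one unit of each per round. Then the minimax regret is $\tilde\Theta(\min\{B,(nBT)^{1/3}\})$. Thus the budget condition $B\gtrsim\sqrt{nT}$ of Sankararaman and Slivkins becomes the threshold for learning. The dependence on the number of products is polynomial if buyers order at most two products, and exponential if they may order three.

## 1 Introduction

A seller with limited supply pays for information with inventory, because a unit sold in an experiment cannot be sold again at a better price. *Bandits with knapsacks* (BwK) is the standard model of this tradeoff (Badanidiyuru et al., 2018). Sankararaman and Slivkins (2018) extended it to actions that are subsets of $n$ *atoms*, with feedback for each chosen atom. For this model, called SemiBwK, and for matroid action sets, they state the bound

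$$\mathrm{Regret}\le \tilde O(\sqrt n)\left(\mathrm{OPT}/\sqrt B+\sqrt{T+\mathrm{OPT}}\right)\quad\text{provided}\quad B>\tilde\Omega(n+\sqrt{nT}).\tag{1}$$

Here $B$ is the budget, $T$ is the horizon, and OPT is the expected reward of the best algorithm that knows the distribution of outcomes.

One of their applications is a seller who runs several auctions from a shared inventory of $d$ products. The seller tunes the auctions, and the participants determine which products are sold. As is customary in BwK, every auction closes when a single product runs out. An actual seller would lose the orders for that product and carry on. We determine what remains of (1) in that case.

**Our contributions.** We study *SemiBwK with sell-outs*. An order is filled exactly when its products are in stock, and both the algorithm and the benchmark run for all $T$ rounds. Let the *load* $k$ bound the number of units of one product ordered in a round. For each fixed $d\ge3$ and for $T\ge16B$, we prove that the minimax regret is

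$$\tilde\Theta\left(\min\{B,\ (knBT)^{1/3}\}\right).\tag{2}$$

The lower bound needs only three products and buyers who order one item each. Without the factor $k$, it holds for every loopless matroid, even with independent atoms. The upper bound holds for every action set and allows arbitrary correlation within a round.

Take $k=1$, the case that Sankararaman and Slivkins single out for their selling applications. For fixed $d$, bound (1) is $\tilde O(\sqrt{nT})$. Our results have three consequences.

- *The rate does not survive.* Throughout the range of (1), the optimal regret is larger by a factor of about $(B/\sqrt{nT})^{1/3}$. For $B=\Theta(T)$ it grows as $T^{2/3}$.
- *The budget condition becomes sharp.* Ordinary BwK does not need $B\gtrsim\sqrt{nT}$. With sell-outs, every algorithm can lose a constant fraction of OPT when $B\le\sqrt{nT}$. A budget larger by a polylogarithmic factor allows regret $o(B)$.
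- *Bundles of three are much harder than bundles of two.* The term $(nBT)^{1/3}$ is multiplied by at most $\mathrm{poly}(d)$ for orders of size two, and by $2^{\Theta(d)}$ for orders of size three. In particular, $O(\log B)$ products can force linear regret at horizon $T=O(B\log B)$.

**Challenges and techniques.** An atom may be useless while some product is in stock, because it sells that product too cheaply, and become useful afterwards. The order of the sell-outs therefore matters. In our lower bound, the algorithm must decide which stock to keep before it can cheaply explore the atoms that will sell this stock. A cascade of bundles then doubles the cost of each exploratory sale $\Omega(d)$ times, whatever order the algorithm plays in.

For the upper bound, we replace the usual linear program with *schedules*, which predict when each product sells out. A deterministic lemma bounds the damage done by slightly wrong predictions.

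**Handling sell-outs using prior work.** The known analyses compare an algorithm with a linear program that keeps the expected demand for each product below $B$. With sell-outs, this program does not bound OPT. Suppose the only atom orders product 1 for free with probability $1/2$, and product 2 at price 1 with probability $B/T$. The program has total value $2B^2/T$, whereas $\mathrm{OPT}\ge B-O(\sqrt B)$.

We know of no earlier guarantee against OPT in this model. Nor do we know of a lower bound for fixed $d$ beyond the $\Omega(\sqrt{nB})$ inherited from ordinary bandits.

**Related work.** For $n$ arms, Badanidiyuru et al. (2018) prove the optimal BwK bound $\tilde O(\sqrt{n\,\mathrm{OPT}}+\mathrm{OPT}\sqrt{n/B})$; see also Agrawal and Devanur (2014). Later treatments of SemiBwK keep the stopping rule (Immorlica et al., 2019; Sankararaman and Slivkins, 2021).

Pricing with a finite menu of price vectors is studied by Besbes and Zeevi (2012) and Ferreira et al. (2018). The latter allow sales to continue after a stock-out, but carry out their analysis against the linear program. The $B^{2/3}$ rate of Babaioff et al. (2015) has a different cause from ours, namely a continuum of prices. Mahajan and van Ryzin (2001) and Chen and Chao (2020) study how stock-outs affect other sales when the decision is how much to stock.

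Paying for information is the familiar source of $T^{2/3}$ regret in partial monitoring (Cesa-Bianchi et al., 2006). We combine that idea with the hidden-arm argument of Auer et al. (2002). Our exploration distribution is an optimal design in the sense of Kiefer and Wolfowitz (1960). The stability of two-product orders is a form of the fact that a perturbation of greedy matching travels along a path without branching (Karp et al., 1990; Mayr and Subramanian, 1992).

**Discussion.** Our lower bounds limit extensions of (1). They say nothing against it under its own stopping rule. They also require that the seller cannot turn away a particular order while its products are in stock. Section 7 explains which applications are affected.

We leave open the base of the exponential, which lies between $2^{1/9}$ and $2$, and whether matroids need the factor $k^{1/3}$. Our algorithm establishes the statistical rate and is not computationally efficient.

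## 2 Our model and preliminaries

There are $n$ atoms and a known family $\mathcal F$ of subsets of atoms, called *actions*. Each atom belongs to some action. There are $d$ products, with $B$ units of each.

In round $t\in[T]$, each atom $a$ has an *order*. It consists of a bundle $Q_t(a)\subseteq[d]$ and a payment $\mu_t(a)\in[0,1]$, and an empty bundle pays zero. The vector of all $n$ orders is drawn independently in each round from an unknown distribution, the *instance*.

The algorithm chooses $S_t\in\mathcal F$ before seeing the orders. The orders of the atoms in $S_t$ are then processed in a fixed sequence. If all products in a bundle are in stock, the order is *filled*: one unit of each is removed and the payment is collected. Otherwise the order is *refused* and has no effect.

The algorithm observes the orders of the chosen atoms. Our lower bounds let it see refused orders, while our algorithm uses only filled ones.

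An instance has *load* $k\le n$ if, almost surely, no action contains more than $k$ atoms that order the same product in one round. The parameters $k,d,B,T$ are known. We write OPT for the largest expected revenue of an algorithm that knows the instance, so $\mathrm{OPT}\le dB$. *Regret* is OPT minus the algorithm's expected revenue.

**Concentration.** We use the following standard bound.

**Lemma 1.** *Let $X_1,X_2,\ldots$ be a finite adapted sequence in $[0,k]$. Let $U=\sum_t X_t$ and $c=\sum_t\mathbb E[X_t\mid\text{past}]$. For $\lambda\in(0,1]$ and $\alpha>0$,*

$$\Pr\left[\,|U-c|>\lambda c+k\alpha/\lambda\,\right]\le2e^{-\alpha}.$$

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, both variables $\exp\big((\pm\lambda(U-c)-\lambda^2c)/k\big)$ have expectation at most 1. Apply Markov's inequality. ∎

**Change of measure.** Suppose an algorithm adaptively samples from distributions $P_a$ in one instance and $P'_a$ in another. Let $N_a$ count its samples of $a$ up to a bounded stopping time. Let $Z\in[0,z]$ be determined by the history up to that time. The chain rule for KL-divergence (see, e.g., Kaufmann et al., 2016) and Pinsker's inequality give

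$$|\mathbb E Z-\mathbb E'Z|\le z\sqrt{\tfrac12\textstyle\sum_a\mathbb E[N_a]\,\mathrm{KL}(P_a\|P'_a)}.\tag{3}$$

## 3 Main lower bound

The construction has a depth $m\ge0$, a load parameter $k\ge1$ and a gap $\epsilon\in(0,1/4]$. Let $p=4B/T$, and assume $p\le1/4$.

**Products.** We use $3m+3$ products: $h_1,h_2$, then $g_0,\ldots,g_m$, and finally $e_i,f_i$ for $0\le i<m$. Any further products are never ordered.

For $i<m$, a *level-$i$ order* asks for $\{g_i,e_i,f_i\}$ and pays 0. A *level-$m$ order* asks for $\{g_m\}$ and pays 1.

**Atoms.** There are four kinds.

- For $\sigma\in\{1,2\}$, atom $v_\sigma$ places a level-0 order with probability $1/2$. Otherwise it orders $\{h_\sigma\}$ and pays $1/2$.
- For $i\in[m]$, atom $w_i$ places one of three orders, uniformly at random. One is a level-$i$ order. The other two are the *spoilers* $\{g_i,e_{i-1}\}$ and $\{g_i,f_{i-1}\}$, which pay 0.
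- There are $n-(m+k+1)$ *probes*. With probability $1/2$, a probe places a *free order*, which asks for $\{g_0\}$ and pays 0. With probability $p$ each, it orders $\{h_1\}$ or $\{h_2\}$ and pays a Bernoulli amount. Otherwise it orders nothing.
- There are $k-1$ *escorts*. An escort places a free order with probability $1/2$, and otherwise orders nothing.

**Instances.** In the null instance $I_0$, all Bernoulli payments have mean $1/2$. Instance $I_{u,\sigma}$ differs in one respect: the payment of probe $u$ for $h_\sigma$ has mean $1/2+\epsilon$.

**Action sets.** We use two versions of the construction.

In version (a), an action is the empty set, a single atom $v_\sigma$ or $w_i$, or one probe together with all escorts. In each round, one fair coin decides for all probes and escorts whether they place free orders. The load is $k$. For $k=1$, the action set is the uniform matroid of rank one.

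In version (b), we set $k=1$ in the construction, so there are no escorts. The atoms are independent, and $\mathcal F$ is any action set that contains all singletons. The load is then at most the size of the largest action.

**Theorem 1.** *There is an absolute constant $B_0$ such that the following holds. Let $m\ge0$ and $k\ge1$ be integers, and let*

$$d\ge3m+3,\qquad n\ge2(m+k+1),\qquad B\ge B_0,\qquad T\ge16(m+1)B.$$

*(a) There is an action set on which every algorithm, for some instance of load $k$ with $\mathrm{OPT}\le3B$, has*

$$\mathrm{Regret}\ge\tfrac1{200}\min\left\{B,\ (2^m\,knBT)^{1/3}\right\}.\tag{4}$$

*(b) On every action set that contains all singletons, every algorithm satisfies (4) with $k$ replaced by 1, for some instance with independent atoms and $\mathrm{OPT}\le3B$.*

*In both parts, bundles have size at most three, and at most one if $m=0$.*

## 4 Proof of Theorem 1

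**Proof overview.** In $I_{u,\sigma}$, the right policy sells out $g_0$ using $v_{3-\sigma}$, which keeps $h_\sigma$ for probe $u$. An algorithm that does not know $\sigma$ must either guess, or probe while $g_0$ is in stock. Probing gives away units of $g_0$, and each of them costs $2^m$ level-$m$ sales. An algorithm with small regret on $I_0$ therefore probes too little to find $\sigma$.

We treat both versions together. If $m>\lceil\log_2B\rceil$, we reduce $m$ to this value, which leaves the minimum in (4) equal to $B$. A union of $O(m+1)$ events of probability $e^{-\Omega(B)}$ then has probability at most $1/(3B)$, provided $B_0$ is large. Set

$$\Gamma=\min\{2^mk,\ B/4\},\qquad \epsilon=\tfrac14\min\left\{1,\ (\Gamma nT/B^2)^{1/3}\right\}.$$

If $\Gamma=B/4$, then $\Gamma nBT\ge B^3$. Hence, in all cases,

$$4\epsilon B=\min\left\{B,\ (2^mknBT)^{1/3}\right\}\ge B^{2/3}.\tag{5}$$

### 4.1 The benchmark

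Let $x_i$ be $B$ minus the number of level-$i$ orders filled during the whole run. In $I_{u,\sigma}$, let $H$ be the number of units of $h_\sigma$ sold through probe $u$.

**Lemma 2.** *In all instances, $\mathrm{OPT}\le3B$. The regret on $I_0$ is at least $\mathbb E[x_m]-1$. The regret on $I_{u,\sigma}$ is at least $\epsilon\,\mathbb E[B-H]-1$.*

*Proof.* Whether an order is filled does not depend on its payment. So the expected revenue of any algorithm on $I_{u,\sigma}$ is

$$\mathbb E[B-x_m]+\tfrac12\,\mathbb E[\text{units of }h_1,h_2\text{ sold}]+\epsilon\,\mathbb E[H].\tag{6}$$

This is at most $V-\mathbb E[x_m]-\epsilon\,\mathbb E[B-H]$, where $V=(2+\epsilon)B$. It remains to show that $\mathrm{OPT}\ge V-1$.

Play $v_{3-\sigma},w_1,\ldots,w_m$ in turn, for $4B$ rounds each. Then play $u$ for the remaining rounds, of which there are at least $3T/4$. By Chernoff bounds, with probability at least $1-1/(3B)$, every level receives at least $B$ level orders and $u$ orders each of $h_1,h_2$ at least $B$ times.

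On this event, level-0 orders take all units of their products. All spoilers of $w_1$ are therefore refused, so level-1 orders take all units of their products, and so on. Thus $x_m=0$, both $h_1$ and $h_2$ sell out, and $H=B$. By (6), $\mathrm{OPT}\ge V(1-1/(3B))\ge V-1$.

For $I_0$, repeat the argument with $\epsilon=0$. ∎

### 4.2 The cascade

Draw in advance the sequence of orders that each $w_i$ will place when chosen. The *clean event* is that, for every $i\in[m]$, each of the two spoilers occurs at least $B/8$ times among the first $\lfloor B/2\rfloor$ orders of $w_i$. It fails with probability at most $1/(3B)$.

**Lemma 3.** *On the clean event, every algorithm has $x_m\ge\min\{2^mx_0,\ B/4\}$.*

*Proof.* It suffices to prove $x_i\ge\min\{2x_{i-1},B/4\}$ for each $i\in[m]$. We may assume $x_i<B/2$, so $w_i$ is chosen more than $B/2$ times.

No other atom orders $g_i$. Hence $g_i$ is in stock throughout the first $\lfloor B/2\rfloor$ orders of $w_i$. Consider the spoilers $\{g_i,e_{i-1}\}$ among these orders. If none is refused, at least $B/8$ are filled.

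If one is refused, then $e_{i-1}$ has sold out. This product occurs only in that spoiler and in level-$(i-1)$ orders. The latter take $B-x_{i-1}$ units, so the spoiler is filled exactly $x_{i-1}$ times.

In either case, the spoiler is filled at least $\min\{x_{i-1},B/8\}$ times. The same holds for $\{g_i,f_{i-1}\}$. Each filled spoiler takes a unit of $g_i$, so $x_i\ge2\min\{x_{i-1},B/8\}$. ∎

### 4.3 Early probes and early commitment

Divide the run into *steps*, one for each chosen atom other than an escort. Escorts belong to the step of their probe. In both versions, the atom of the next step is determined by the earlier steps and the algorithm's random seed, and its order is a fresh sample. The escorts' orders are determined by the probe's order.

Let $s=\lfloor B/2\rfloor$ and $J^*=\lceil B/(4\Gamma)\rceil$. Since $\Gamma\le B/4$, we have $J^*\le B/(2\Gamma)$. Let $\tau$ be the first step after which one of the following holds:

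1. the probes have placed $J^*$ free orders;
2. the probes and the atoms $v_1,v_2$ have together made $s$ steps;
3. the run has no further steps.

Up to and including step $\tau$, let $W$ count the steps of probes, $J$ the free orders placed by probes, and $K_\sigma$ the steps of $v_\sigma$. Write $\mathbb E_0$ for expectation under $I_0$, and let $\rho=\mathbb E_0[x_m]+1$.

**Lemma 4.** *We have $\mathbb E_0[W]\le4\rho/\Gamma$ and $\mathbb E_0[K_1+K_2]\ge s-6\rho$.*

*Proof.* If $g_0$ is in stock after step $\tau$, all $kJ$ free orders of probes and escorts have been filled, so $x_0\ge kJ$. Otherwise no level-0 order is filled after $\tau$, so $x_0\ge B-s\ge B/2$. On the clean event, Lemma 3 gives

$$x_m\ge\min\{\Gamma J,\ B/4\}\ge\Gamma J/2.\tag{7}$$

The last inequality uses $\Gamma J\le B/2$, which always holds. Accounting for the failure of the clean event, we get $\Gamma\,\mathbb E_0[J]/2\le\rho$. Optional stopping gives $\mathbb E_0[W]=2\,\mathbb E_0[J]$, and the first claim follows.

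For the second claim, we show that on the clean event

$$K_1+K_2\ge s-W-2x_m.\tag{8}$$

If condition 2 holds at $\tau$, then $K_1+K_2=s-W$. If condition 1 holds, then $x_m\ge B/4$ by (7). If only condition 3 holds, fewer than $s$ level-0 orders are ever placed, so $x_m\ge B/4$ by Lemma 3. In the last two cases, the right side of (8) is at most zero.

Now take expectations in (8). The failure of the clean event costs at most $s/(3B)<1$, and $\mathbb E_0[W]\le4\rho$ because $\Gamma\ge1$. ∎

### 4.4 Putting it all together

If $\rho>\epsilon B/40$, Lemma 2 shows that the regret on $I_0$ is at least $\epsilon B/40-2$.

Suppose instead that $\rho\le\epsilon B/40$. Lemma 4 gives $\mathbb E_0[K_1+K_2]\ge B/3$. Fix $\sigma$ with $\mathbb E_0[K_\sigma]\ge B/6$. There are at least $n/2$ probes, so some probe $u$ makes at most $8\rho/(\Gamma n)$ steps up to $\tau$, in expectation under $I_0$.

Only the steps of $u$ distinguish $I_0$ from $I_{u,\sigma}$. Each has KL-divergence $-\frac p2\ln(1-4\epsilon^2)\le4p\epsilon^2$. The total divergence up to $\tau$ is therefore at most

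$$\frac{32\,p\,\epsilon^2\rho}{\Gamma n}\le\frac{16}{5}\cdot\frac{\epsilon^3B^2}{\Gamma nT}\le\frac1{20}.$$

Since $K_\sigma\le B/2$, inequality (3) yields

$$\mathbb E_{u,\sigma}[K_\sigma]\ge\frac B6-\frac{B}{2\sqrt{40}}\ge\frac B{12}.$$

At most $s$ orders for $h_\sigma$ are placed up to $\tau$, so all of them are filled. Atom $v_\sigma$ places $\mathbb E_{u,\sigma}[K_\sigma]/2$ of them in expectation. Thus $\mathbb E_{u,\sigma}[B-H]\ge B/24$, and by Lemma 2 the regret on $I_{u,\sigma}$ is at least $\epsilon B/24-1$.

In both cases, some instance has regret at least $\epsilon B/40-2$. By (5), this implies (4) when $B_0$ is large. ∎

## 5 A matching algorithm

**Schedules.** A *schedule* is a sequence $(S_t,D_t)_{t\in[T]}$ with $S_t\in\mathcal F$ and $D_1\subseteq\cdots\subseteq D_T\subseteq[d]$. The set $D_t$ predicts which products are sold out at the start of round $t$. An order in round $t$ is *planned* if its bundle avoids $D_t$.

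For $D\subseteq[d]$ and $j\in[d]$, define

$$X_t^D(a,j)=\mathbf 1\{j\in Q_t(a),\ Q_t(a)\cap D=\emptyset\},\qquad X_t^D(a,0)=\frac{\mu_t(a)}d\,\mathbf 1\{Q_t(a)\cap D=\emptyset\}.$$

Coordinate 0 records scaled revenue. Empty bundles pay nothing, so

$$X_t^D(a,0)\le\frac1d\sum_{j\in[d]}X_t^D(a,j),\qquad \sum_{a\in S}X_t^D(a,j)\le k\quad(S\in\mathcal F,\ 0\le j\le d).\tag{9}$$

Let $C^D(a,j)=\mathbb E[X_t^D(a,j)]$, and let $\hat C^D(a,j)$ be the estimate defined below. The realized, mean and estimated totals of a schedule are

$$U_j=\sum_t\sum_{a\in S_t}X_t^{D_t}(a,j),\qquad c_j=\sum_t\sum_{a\in S_t}C^{D_t}(a,j),\qquad \hat c_j=\sum_t\sum_{a\in S_t}\hat C^{D_t}(a,j).$$

A vector $y$ of totals *fits within $\eta$* if $y_j\le B+\eta$ for all $j\in[d]$, and $y_j\ge B-\eta$ for all $j\in D_T$. By (9), this implies $y_0\le B+\eta$.

**Exploration.** Choose a distribution over $\mathcal F$ whose marginals $\pi_a$ maximize $\sum_a\ln\pi_a$. The derivative of this objective towards any action is nonpositive, which gives

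$$\sum_{a\in S}1/\pi_a\le n\qquad\text{for all }S\in\mathcal F.\tag{10}$$

The parameters are

$$\alpha=d+\ln\big(4nd(d+1)B\big),\qquad \delta=(\alpha knBT)^{1/3},\qquad M=\lceil\delta/k\rceil.$$

**Algorithm 1.** If $\delta>B/20$, play arbitrarily. Otherwise:

1. **Explore.** In rounds $1,\ldots,M$, draw independent actions from the distribution above.
2. **Estimate.** Let $\hat C^D(a,j)$ be the sum of $X_t^D(a,j)$ over the exploration rounds in which $a$ was chosen, divided by $M\pi_a$.
3. **Plan.** Among the schedules for which $\hat c$ fits within $9\delta$, select one that maximizes $\hat c_0$. If there is none, select any schedule.
4. **Commit.** In each round $t>M$, play the action $S_t$ of the selected schedule.

**Theorem 2.** *Consider any action set and any instance of load $k$, with $B\le kT$. Algorithm 1 has regret at most*

$$40\,\Lambda\,(\alpha knBT)^{1/3},$$

*where $\Lambda=2^d$ in general, and $\Lambda=d^2$ if all bundles have size at most two.*

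If $B>kT$, no order is ever refused, and the problem is an ordinary semi-bandit.

**Corollary 1.** *Let $R^*$ be the minimax regret over instances of load $k$, for the worst action set on $n$ atoms. Let $d\ge3$ and $B\ge B_0$.*

*(i) If $d$ is fixed, $n\ge2k+2$ and $T\ge16B$, then $R^*$ has order $\min\{B,(knBT)^{1/3}\}$, up to a factor $O(\log^{1/3}(nB))$.*

*(ii) If $n\ge d+2k$ and $T\ge6dB$, then*

$$\Omega\left(\min\{B,\ 2^{d/9}(knBT)^{1/3}\}\right)\le R^*\le O\left(2^d(\alpha knBT)^{1/3}\right).$$

*Proof.* Use Theorem 1 with $m=0$ for (i), and with $m=\lfloor d/3\rfloor-1$ for (ii). The upper bounds follow from Theorem 2 and $\mathrm{OPT}\le dB$. ∎

## 6 Proof of Theorem 2

**Proof overview.** A typical run of the optimal algorithm gives a schedule whose mean totals nearly fit. Exploration estimates the totals of all such schedules at once, so the selected schedule is nearly as good. We then show that a schedule whose totals nearly fit is executed almost as planned.

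Let $\lambda=\delta/B$. If $\lambda>1/20$, the regret is at most $dB\le20\Lambda\delta$. So assume $\lambda\le1/20$. From $\lambda^3B^2=\alpha knT$ and $B\le kT\le nT$, we obtain

$$dk\le\frac{k\alpha}\lambda\le\delta,\qquad \frac{\alpha nT}{\lambda M}\le\delta,\qquad kM\le2\delta\le\frac B{10}.\tag{11}$$

In particular, $M<T$ and nothing sells out during exploration.

We repeatedly use the following fact about nonnegative numbers $y,c$:

$$|y-c|\le\lambda c+\delta\ \text{ and }\ \min\{y,c\}\le2B\quad\Longrightarrow\quad|y-c|\le4\delta.\tag{12}$$

It holds because the hypotheses force $c\le3B$.

### 6.1 A good schedule exists

**Lemma 5.** *There is a schedule for which $c$ fits within $5\delta$ and $c_0\ge(\mathrm{OPT}-1)/d-4\delta$.*

*Proof.* Run an optimal algorithm that knows the instance. Let $S_t$ be its action, and let $D_t$ be the set of products sold out at the start of round $t$.

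Every filled order is planned. A planned order can be refused only in a round in which some product sells out, and there are at most $d$ such rounds. Thus $U$ fits within $dk\le\delta$, and $dU_0$ is at least the revenue.

By Lemma 1 and (11), with probability at least $1-1/(2dB)$ we have $|U_j-c_j|\le\lambda c_j+\delta$ for all $0\le j\le d$. Revenue never exceeds $dB$, so some run in this event has revenue at least $\mathrm{OPT}-1$. Fix the schedule of that run and apply (12). ∎

### 6.2 Stability of a schedule

Call an order a *mismatch* if it is planned but refused, or filled but not planned.

**Lemma 6.** *Play the actions of a schedule against any sequence of orders. If $U$ fits within $\eta$, there are at most $\Lambda\eta$ mismatches.*

*Proof.* Each mismatch *blames* one product of its bundle. A refused order blames a product that is sold out. An unplanned order blames a product in $D_t$.

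List the blamed products as $j_1,j_2,\ldots$, in the order in which they are first blamed. Let $b_i$ count the mismatches that blame $j_i$. Let $q_i$ count the mismatches that contain $j_i$ and occur before it is first blamed. We claim that

$$b_i\le\eta+q_i.\tag{13}$$

Consider the moment just before $j_i$ is first blamed. The numbers of planned and of filled orders containing $j_i$ so far differ by at most $q_i$. There are two cases.

- Product $j_i$ is sold out. Then at least $B-q_i$ planned orders have contained it, so at most $\eta+q_i$ such orders remain. No later filled order contains it.
- Product $j_i$ lies in $D_t$. Then no later planned order contains it, so at least $B-\eta$ planned orders have already contained it. Its remaining stock is at most $\eta+q_i$.

Either case proves (13).

The mismatches counted by $q_i$ blame earlier products, so $q_i\le b_1+\cdots+b_{i-1}$. By induction, $b_i\le2^{i-1}\eta$, and the total is at most $2^d\eta$.

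Now suppose that bundles have size at most two. A mismatch contains at most one product besides the one it blames, so it is counted by at most one $q_l$. Therefore $q_1+\cdots+q_i\le b_1+\cdots+b_{i-1}$. Summing (13) over the first $i$ indices gives $b_i\le i\eta$, and the total is at most $d^2\eta$. ∎

### 6.3 Putting it all together

Apply Lemma 1, with range $[0,1]$, to each of the $2^dn(d+1)$ estimates. With probability at least $1-1/(2dB)$, all of them satisfy

$$|\hat C^D(a,j)-C^D(a,j)|\le\lambda C^D(a,j)+\frac{\alpha}{\lambda M\pi_a}.$$

Condition on an exploration history for which this holds. By (10) and (11), every schedule satisfies $|\hat c_j-c_j|\le\lambda c_j+\delta$ for all $j$.

By (12), the schedule of Lemma 5 is eligible in Step 3 and has $\hat c_0\ge(\mathrm{OPT}-1)/d-8\delta$. Applying (12) to the selected schedule shows that its vector $c$ fits within $13\delta$, and that $c_0\ge(\mathrm{OPT}-1)/d-12\delta$.

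The schedule actually played is the selected one, with its first $M$ rounds replaced by the exploration actions and $D_t=\emptyset$. We account for the difference in three parts.

- Removing the first $M$ rounds lowers each mean total by at most $kM\le2\delta$.
- By Lemma 1 and (12), the realized totals of the remaining rounds are within $4\delta$ of their means, except with probability at most $1/(2dB)$.
- Exploration adds between $0$ and $2\delta$ to each realized total.

So, for the schedule played, $U$ fits within $19\delta$ and $dU_0\ge\mathrm{OPT}-1-18d\delta$. Each mismatch costs at most 1. By Lemma 6, the revenue is at least

$$\mathrm{OPT}-1-18d\delta-19\Lambda\delta.$$

The two failure events have total probability at most $1/(dB)$ and add at most 1 to the regret. Since $\Lambda\ge d$ and $\delta\ge1$, the regret is at most $40\Lambda\delta$. ∎

## 7 Applications and special cases

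**Auctions with shared inventory.** Let an atom be an auction together with a parameter setting. In each round, the seller picks one setting for each auction or leaves it closed. This is a partition matroid that contains all singletons. If the outcome distribution of each atom is unrestricted, Theorem 1(b) applies. It does so even when the only decision is which of $n$ independent sales channels to open.

**Posted prices from a fixed menu.** The cube-root rate also arises with known payments and a single population of buyers who compare prices with their values. Here the seller observes orders, but not values.

**Proposition 1.** *Let $B$ be sufficiently large and $T\ge16B$. There are three products and a menu of three price vectors such that every algorithm, even one that may idle, has regret $\Omega(\min\{B,(BT)^{1/3}\})$ for some distribution of values.*

*Proof.* The products are $g,h_1,h_2$, and the menu is

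$$v_1=(1,\tfrac12,2),\qquad v_2=(1,2,\tfrac12),\qquad u=(0,1,1).$$

The buyer in each round wants $g$, $h_1$, $h_2$ or nothing, with probability $1/4$ each. She orders the product if its price is at most her value. The value for $g$ is 1, and the value for $h_i$ is $1/2$ or 1. Let $p_i$ be the probability that she wants $h_i$ and values it at 1.

Put $T'=T-4B$ and $\epsilon=\frac14\min\{1,(T/B^2)^{1/3}\}$. In instance $\sigma\in\{1,2\}$, let

$$p_\sigma=(\tfrac12+\epsilon)B/T',\qquad p_{3-\sigma}=(\tfrac12-\epsilon)B/T'.$$

Both probabilities are at most $1/16$.

*The benchmark.* Play $v_\sigma$ for $\lfloor(2-4\epsilon)B\rfloor$ rounds, then $v_{3-\sigma}$ until round $4B$, and then $u$. Each product has expected demand $B\pm O(1)$ at positive prices, and each demand count at a positive price has variance $O(B)$. Hence $\mathrm{OPT}\ge\frac52B-O(\sqrt B)$.

*An arbitrary algorithm.* Let $\tau$ be the round in which $g$ sells out, or $T$ if it does not. Let $K_1,K_2,W$ count the plays of $v_1,v_2,u$ up to $\tau$. Let $B-x$ and $H_i$ be the total sales of $g$ and $h_i$ at price 1. Optional stopping gives $\mathbb E[K_1+K_2+W]\le4B$ and $\mathbb E[W]\le4\,\mathbb E[x]$.

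Count the orders for each product at each price up to $\tau$. Also count the orders for each $h_i$ at price 1 up to $T$. Each count, minus the sum of its conditional means, is a stopped martingale of variance $O(B)$. Let $\xi$ be the sum of the absolute values of these martingales, so $\mathbb E[\xi]=O(\sqrt B)$.

The vector $u$ is played at most $T-K_1-K_2\le T'+4x+O(\xi)$ times. Therefore

$$H_i\le p_iT'+x/4+O(\xi)\qquad(i=1,2).$$

Consider the event $E_\sigma=\{K_\sigma\ge K_{3-\sigma}\}$. If $h_\sigma$ is in stock after round $\tau$, then $H_\sigma\le B-K_\sigma/4+\xi\le(B+x)/2+O(\xi)$. Otherwise $H_\sigma\le p_\sigma W+\xi\le x/4+O(\xi)$. So on $E_\sigma$ we have

$$H_\sigma\le p_\sigma T'-\epsilon B+x/2+O(\xi).$$

Revenue is at most $2B-x+(H_1+H_2)/2$. The regret on instance $\sigma$ is thus at least

$$\tfrac12\,\mathbb E_\sigma[x]+\tfrac12\,\epsilon B\,\Pr\nolimits_\sigma[E_\sigma]-O(\sqrt B).\tag{14}$$

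Only plays of $u$ distinguish the two instances, and each has KL-divergence $O(\epsilon^2B/T)$. Let $\gamma>0$ be a small absolute constant. If $\mathbb E_1[x]\le\gamma\epsilon B$, the divergence up to $\tau$ is at most $1/2$. Since $E_1\cup E_2$ always holds, (3) then gives $\Pr_1[E_1]+\Pr_2[E_2]\ge1/2$. If instead $\mathbb E_1[x]>\gamma\epsilon B$, we use the first term of (14).

Either way, some instance has regret $\Omega(\epsilon B)-O(\sqrt B)$. This suffices because $\epsilon B\ge B^{2/3}/4$. ∎

**Fractional consumption.** SemiBwK allows consumption anywhere in $[0,1]$. Suppose we allow this too, and fill an order whenever enough stock remains. Then a constant number of products can force linear regret.

**Proposition 2.** *With fractional consumption, for $n=d=6$, $B\ge B_0$ and $T\ge32B$, every algorithm on the rank-one uniform matroid has regret at least $B/200$ on some instance with $\mathrm{OPT}\le3B$.*

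*Proof.* Take $m=k=1$ in Section 3. Let each spoiler use one unit of $g_1$, but only $1/B$ of a unit of $e_0$ or $f_0$. A spoiler that is refused while $g_1$ is in stock has now been filled exactly $Bx_0$ times. The proof of Lemma 3 gives $x_1\ge\min\{2Bx_0,B/4\}$. The rest of Section 4 applies with $\Gamma=B/4$, for which $\epsilon=1/4$. ∎

**Applications that are unaffected.** Suppose each atom only ever orders one fixed bundle or nothing, and $\mathcal F$ is closed under taking subsets. This covers the product-by-product pricing and assortment problems of Sankararaman and Slivkins (2018), provided a product can be left off sale.

An optimal algorithm then need never choose an atom whose bundle contains a sold-out product. As in Lemma 5, it generates at most $B+dk$ orders for each product. Its expected frequencies of play, scaled by $B/(B+dk)$, are feasible for the usual linear program. The total value of that program is therefore at least $\mathrm{OPT}-d^2k$, and guarantees proved against it carry over with this additive loss.

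Square-root regret also returns if the seller can hide products. Suppose actions are single atoms, and in each round the seller may refuse all orders that meet a set $D$ of its choice. The pairs $(a,D)$ are the $n2^d$ arms of an ordinary BwK instance. A policy that hides the sold-out products never triggers the stopping rule. The bound of Badanidiyuru et al. (2018) therefore gives regret $\tilde O(\sqrt{nB})$ for fixed $d$.
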